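# A Short Proof of the Augmentation Threshold for Consistent Network Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Rerouting unsplittable flows can overload links temporarily, even when the old and the new routing both respect all capacities. Henzinger, Paz, Pourdamghani and Schmid showed that doubling the capacities removes this obstacle. They also showed that, for every constant $0<\epsilon<1/3$, it is NP-hard to decide whether multiplying the capacities by $2-\epsilon$ suffices. This paper gives a much shorter proof of their hardness theorem. Unit flows move from one side of a network to the other, and a single flow of demand 3 moves the opposite way. The load can be kept at most 5 exactly when a given family of triples can be split. There are no variable gadgets, and the graph and the demands do not depend on $\epsilon$. By choosing the common edge capacity, we obtain hardness for every constant factor in $[1,2)$, as well as their additive hardness theorem.

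## 1 Introduction

A controller that changes the routes in a network cannot make all switches act at the same moment. For a while, some flows use their new paths and others still use their old ones, so a link may carry more traffic than it does before or after the change. Sometimes no order of the updates avoids this.

Henzinger, Paz, Pourdamghani and Schmid [7] studied what an operator gains by tolerating a bounded overload, which they call *augmentation*. Their main theoretical result is a threshold at factor 2. With doubled capacities, every schedule is congestion-free. With a factor $2-\epsilon$, deciding whether a congestion-free schedule exists is NP-hard.

The first statement is immediate, but the second is proved by an intricate reduction from 3SAT. It uses clause gadgets, a blocking flow, and variable gadgets that contain a chain of $\Theta(1/\epsilon)$ flows with slowly increasing demands.

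This paper starts from the observation that the blocking flow can do all the work. At the moment it switches, it divides the other flows into those that have already moved and those that have not. Its new path can test that each triple of flows has a member of the first kind. Its old path can test, in the same way, that each triple has a member of the second kind. These two conditions are the classical Set Splitting problem.

### 1.1 Our Contributions

We prove the hardness theorem of [7] for every constant $0<\epsilon\le 1$, which includes the original range $0<\epsilon<1/3$. The same lemma gives the additive theorem of [7], for augmentation $C_{\max}/3-\epsilon$, and also hardness for augmentation $C_{\max}-\epsilon$. Here $C_{\max}$ is the largest capacity. The hard instances are acyclic, all their edges have the same capacity, and all their demands are 1 or 3.

The contribution is the proof rather than the thresholds. The blocking flow and the test on its new path come from Amiri et al. [1] and from [7]. What we add is the mirror image of that test, which makes the other gadgets unnecessary. The only external fact behind the two hardness theorems is the NP-completeness of Set Splitting.

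### 1.2 Organization

We recall the model in §2. The theorems and their complete proofs are in §3. We compare the argument with earlier reductions in §4 and conclude in §5. Appendix A contains two optional variants: one starts directly from 3SAT, and the other uses at most ten flow pairs.

## 2 Modelling Consistent Network Updates

We use the model of [7]. A network is a directed graph in which each edge $e$ has a capacity $c_e>0$, and $C_{\max}=\max_e c_e$.

**Definition 1 (Flow pairs).** A *flow pair* has a demand $d_i>0$ and two simple paths from its source to its terminal, the *old* path $F_i^o$ and the *updated* path $F_i^u$. An instance is a network with a set of flow pairs such that, for every edge $e$,
$$\sum_{i:\,e\in F_i^o}d_i\le c_e\qquad\text{and}\qquad\sum_{i:\,e\in F_i^u}d_i\le c_e .$$

Each pair has its own forwarding rules. *Updating* a node for pair $i$ replaces its outgoing edge in $F_i^o$, if any, by its outgoing edge in $F_i^u$, if any. An *update schedule* assigns each such update to a round. The updates within a round may take effect in any order.

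### 2.1 Loop Freedom

At all times, the rules of each pair must contain no cycle and must lead from its source to its terminal. We consider only schedules with these two properties.

### 2.2 Congestion Freedom

The *load* of an edge in a round is the total demand of the pairs that may send traffic over it during that round.

**Definition 2 (Valid schedules).** Let $\alpha\ge1$ and $\beta\ge0$. A schedule is *$(\times\alpha)$-valid* if the load of every edge $e$ is at most $\alpha c_e$ in every round. It is *$(+\beta)$-valid* if this load is always at most $c_e+\beta$.

## 3 Theoretical Analysis

We first recall the upper bound, and then turn to hardness.

### 3.1 Upper Bounds

**Theorem 1 ([7]).** *All update schedules are both $(\times2)$-valid and $(+C_{\max})$-valid.*

*Proof.* A pair can use $e$ only if $e$ lies on its old or its updated path. Adding the two inequalities of Definition 1 bounds the load by $2c_e\le c_e+C_{\max}$. ∎

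### 3.2 Hardness Results

**Theorem 2.** *For every constant $0<\epsilon\le1$, it is NP-hard to decide whether an instance has a $(\times(2-\epsilon))$-valid update schedule.*

**Theorem 3.** *For every constant $0<\epsilon\le1$, it is NP-hard to decide whether an instance has a $(+(C_{\max}/3-\epsilon))$-valid update schedule. The same holds for $(+(C_{\max}-\epsilon))$-valid schedules.*

We reduce from Set Splitting for triples, also known as 2-colouring of 3-uniform hypergraphs. The input is a finite set $X$ with three-element subsets $T_1,\dots,T_m$. The question is whether there is a *splitting set*, that is, a set $A\subseteq X$ with $1\le|A\cap T_j|\le2$ for all $j$. This problem is NP-complete [8]; see also [3]. We may assume that $m\ge1$ and that every element lies in some triple.

**The reduction.** Take a source $s$ and a terminal $t$. For each triple $T_j$, add two *test edges* $\ell_j$ and $r_j$ on four new nodes.

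For a nonempty $J\subseteq[m]$, let $L(J)$ be the path that starts at $s$, traverses the edges $\ell_j$ with $j\in J$ in increasing order of $j$, and ends at $t$. Consecutive pieces are joined by single edges. Define $R(J)$ in the same way from the edges $r_j$. Writing $J_x=\{j:x\in T_j\}$, we create the following flow pairs.

| Flow pair | Demand | Old path | Updated path |
|---|---|---|---|
| one for each $x\in X$ | 1 | $L(J_x)$ | $R(J_x)$ |
| the blocking flow | 3 | $R([m])$ | $L([m])$ |

The network is the union of these paths. All edges have the same capacity $c\ge3$, a constant to be chosen below. The network is acyclic and can be built in polynomial time.

Every edge shares a node with some $\ell_j$ or with some $r_j$, and we call it *left* or *right* accordingly. No edge is of both kinds. Apart from the blocking flow, only the three flows of that triple $T_j$ can use the edge. Initially the unit flows are on the left and the blocking flow is on the right, and at the end the sides are exchanged. In both states every load is at most 3, so this is an instance in the sense of Definition 1.

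The two paths of each pair meet only in $s$ and $t$. Hence, in every schedule, a pair uses its whole old path until $s$ is updated for it, and its whole updated path afterwards. We call this update its *switch*.

A pair can also be *moved* on its own, one node per round. First update the inner nodes of its updated path, from $t$ backwards. Then update $s$, and then the inner nodes of its old path, from $s$ onwards. This creates no loop and never disconnects $s$ from $t$.

**Proof of the reduction.** Both theorems follow from one lemma.

**Lemma 4.** *If a splitting set exists, then some schedule keeps all loads at most 5. Otherwise, every schedule puts load at least 6 on some edge.*

*Proof.* Let $A$ be a splitting set. One pair at a time, move the flows of $A$, then the blocking flow, and then the flows of $X\setminus A$. Charge a pair to both of its paths while it is being moved. The blocking flow shares right edges only with flows of $A$, and left edges only with flows of $X\setminus A$. Each of these two sets has at most two elements in any triple. So an edge has load at most $3+2$ when it carries the blocking flow, and at most 3 when it does not.

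Now suppose that no splitting set exists, and consider any schedule. Fix an order in which its updates take effect. Let $A$ be the set of elements whose flows switch before the blocking flow. Since $A$ is not a splitting set, some triple $T_j$ lies inside $A$ or is disjoint from it.

- If $T_j\subseteq A$, then just before the blocking flow switches, it shares $r_j$ with all three flows of $T_j$.
- If $T_j\cap A=\emptyset$, then just after the blocking flow switches, it shares $\ell_j$ with all three flows of $T_j$.

In both cases an edge carries load $3+3=6$. ∎

*Proof of Theorems 2 and 3.* By Lemma 4, it suffices to choose $c\ge3$ so that the augmented capacity lies in $[5,6)$. A valid schedule then exists if and only if a splitting set exists.

For Theorem 2 with $\epsilon\le1/3$, take $c=3$, so that the augmented capacity is $6-3\epsilon$. For $\epsilon>1/3$, take any rational $c$ with $5\le(2-\epsilon)c<6$. Such a $c$ exceeds 3.

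For Theorem 3, take $c=9/2$ in the first statement and $c=3$ in the second. In both cases the augmented capacity is $6-\epsilon$. ∎

The proof is unchanged if each pair is given its own copy of $s$ and $t$.

## 4 Additional Related Work

Foerster, Schmid and Vissicchio [4] survey consistent network updates, including earlier hardness results for unsplittable flows. Three reductions, all from 3SAT, are closest to ours.

Amiri, Dudycz, Parham, Schmid and Wiederrecht [1] proved hardness without augmentation for six unit flows. Their blocking flow has disjoint old and updated paths, and the assignment is read off at the moment it switches. Its updated path crosses one edge per clause, which is initially filled by three other flows. We use both ideas. In their construction these clause edges have capacity 3, so they stop constraining the schedule at factor $4/3$.

Henzinger et al. [7] extended this construction and made the blocking flow as heavy as the three clause flows together. The comparison of loads 5 and 6 thus already occurs in their clause gadget. They still need separate flows for literals and clauses, and they enforce a consistent assignment through a chain of $\lfloor 1/(2\epsilon)\rfloor+2$ flows. Their additive theorem uses a different variable gadget. In our reduction, each element is a single flow, which switches either before or after the blocking flow. Consistency is therefore automatic, and nothing corresponds to the chain or to its estimates.

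Amiri, Dudycz, Schmid and Wiederrecht [2] proved hardness without augmentation for two flows in general graphs. Their demands and capacities all equal 1, so augmentation by a factor below 2 has no effect on their instances. Up to differences between the models, this is an earlier route to the thresholds $2-\epsilon$ and $C_{\max}-\epsilon$, and it needs fewer flows than ours. Its proof is considerably longer. It interlocks clause, variable and blocking gadgets, in which old and updated paths visit nodes in different orders, and it analyses a ten-step schedule. The same paper also proves hardness without augmentation on acyclic networks with many flows. Our way of moving a pair is their procedure for updating a block.

For updates without capacities, Foerster [5] recently showed that two-round loop-free scheduling of routing trees is NP-complete. There, too, the set of early updates must meet two opposing requirements, which in that setting come from cycles.

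## 5 Conclusion

The hardness of consistent updates below factor 2 already appears when one heavy flow exchanges sides with a collection of unit flows. The flows that precede the heavy one must meet every triple without containing any. This one condition gives both the multiplicative and the additive hardness theorems of [7].

Our reduction separates peak load 5 from peak load 6. It does not determine how much augmentation an efficient algorithm needs on instances that are promised to be solvable without any.

## A Variants of the Reduction

Neither variant is needed for Theorems 2 and 3. The first shows that the proof does not owe its brevity to the choice of Set Splitting. The second shows that the number of flow pairs can be kept constant, as it is for fixed $\epsilon$ in [7].

**Starting from 3SAT.** The two sides of the network may be built from different lists of triples, provided that every element occurs on both sides. The proof of Lemma 4 then shows the following. If some set $A$ meets every left triple and contains no right triple, all loads can be kept at most 5. Otherwise, load 6 is unavoidable.

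Satisfiability is NP-complete for formulas with exactly three distinct literals per clause [6]. Given such a formula, let $X$ consist of both literals of every variable and three new elements $z_1,z_2,z_3$. Place the triples $\{y,\bar y,z_i\}$, for every variable $y$ and every $i\in\{1,2,3\}$, on both sides. On the left, also place the clauses and $\{z_1,z_2,z_3\}$.

If the formula has a satisfying assignment, its true literals together with $z_1$ form a suitable set $A$. Conversely, a suitable $A$ contains some $z_i$, so it never contains both $y$ and $\bar y$. It also meets every clause, so making its literals true satisfies the formula.

**Ten flow pairs.** Set Splitting for triples remains NP-complete when each element lies in exactly four triples [3]. Each element then shares a triple with at most eight others. Greedy colouring partitions $X$ into at most nine classes such that no triple has two elements in the same class.

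For a class $\{x_1,\dots,x_p\}$, put $w_0=s$ and $w_p=t$, and add new nodes $w_1,\dots,w_{p-1}$. Let the two paths of $x_i$ run from $w_{i-1}$ to $w_i$ instead of from $s$ to $t$. Concatenate the old paths of the class, and likewise its updated paths, to obtain one pair of demand 1.

Different elements of the class use different test edges. Hence both concatenated paths are simple, and they meet exactly in $w_0,\dots,w_p$, in this order. The segment of $x_i$ is switched at $w_{i-1}$, independently of the other segments. Every edge still shares a node with a test edge, so the proof of Lemma 4 applies with segments in place of unit flows.

Counting the blocking flow, Theorems 2 and 3 therefore hold with at most ten flow pairs, uniform capacities, and demands 1 and 3. In this variant each pair is acyclic, but the network as a whole need not be.
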